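# ON THE COMPLEXITY OF ESTIMATING THE DISTANCE TO ILL-POSEDNESS OF A CONIC LINEAR SYSTEM FROM ONE ANALYTIC CENTER

Claude

*Autonomous unpublished manuscript*

Let $\rho(d)>0$ be the distance to ill-posedness, and $C(d)$ the condition number, of a feasible system $Ax=b$, $x\in C_X$, where $C_X$ is a regular cone, the $n$ variables carry the $L_2$ norm, and the $m$ right-hand sides carry the $L_1$ norm. Freund and Vera estimate $\rho(d)$ within a factor of two by $2m$ interior-point runs. We show that $O(\sqrt{\vartheta_*}\,[m+\ln(\vartheta_*+1/\eta+C(d))])$ Newton steps suffice, given a barrier with parameter $\vartheta_*$ for the dual cone and a point of relative depth $\eta$ in that cone. We also show that $\Omega(m)$ evaluations of a black-box barrier are necessary, even for bounded $\vartheta_*$. For products of nonnegative, second-order and semidefinite cones, a randomized algorithm removes $m$ altogether: up to logarithmic factors, it costs as much as one short-step run with dense Newton steps of cost $n^3$. With fast matrix multiplication, and apart from a factor $\ln(2C(d))$, the expected number of real operations is $O(n^{2.76})$ for the nonnegative orthant and $O(n^{2.69})$ for a semidefinite cone. When $m=\Theta(n)$, applying the fastest known solvers to the $2m$ problems gives the exponent $3.25$ in both cases.

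## 1. Introduction.

We study the cost of estimating the conditioning of the conic linear system

$$P(d):\quad Ax=b,\quad x\in C_X. \tag{1}$$

Here $C_X\subset\mathbb R^n$ is a fixed regular cone (closed, convex, pointed, with nonempty interior), and the data $d=(A,b)$ consist of an $m\times n$ matrix and an $m$-vector. Renegar (1994, 1995) introduced the distance to ill-posedness $\rho(d)$ and the condition number $C(d)$, and showed that they control both the sensitivity of (1) and the work needed to solve it.

Peña (1997) obtained an estimate of $\rho(d)$ within a factor $\sqrt m$, for Euclidean norms, from one analytic center problem. Freund and Vera (2003) obtained a factor of two, for the $L_1$ norm on $\mathbb R^m$, by solving one convex program for each of the $2m$ signed unit vectors. Their bound differs from the bound for solving (1) by a factor $m$ and by an $m$ inside the logarithm, and they doubted that either could be removed. Ordóñez and Freund (2003) used a decomposition of the same kind in their computations. We know of no later improvement for constant-factor estimates, other than using a faster solver on each of the $2m$ programs.

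Two questions arise. (i) Must the price of ill-conditioning be paid $2m$ times? (ii) Is a dependence on $m$ needed at all? We answer the first in the negative for every cone with a barrier. The answer to the second depends on how the cone is given. If it is known only through a barrier oracle, order $m$ calls are necessary. For the cones of linear, second-order and semidefinite programming, one centering followed by a joint randomized treatment of the $2m$ programs gives a bound with no factor $m$.

Section 2 fixes notation. Section 3 recalls earlier bounds and summarizes our results. Section 4 expresses $\rho(d)$ through a single convex set. Section 5 contains three algorithms and the lower bound, and §6 discusses extensions and limitations.

## 2. Notation.

Except in §6.1, the variables of (1) carry the $L_2$ norm and the right-hand sides the $L_1$ norm. Thus $\|A\|=\max\{\|Ax\|_1:\|x\|_2\le1\}$ and $\|d\|=\max\{\|A\|,\|b\|_1\}$. The dual cone is $C_X^*$. The relative depth of a point $u^0\in\operatorname{int}C_X^*$ is
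$$\eta=\operatorname{dist}(u^0,\partial C_X^*)/\|u^0\|_2\le1 .$$
For a compact convex set $S$ and $w\in\operatorname{int}S$, let $\operatorname{sym}(w)$ be the largest $t$ such that $w-t(S-w)\subset S$.

We count operations on real numbers. Square roots, exponentials, logarithms, and uniform or Gaussian samples have unit cost. We fix any $\omega\in(2,3]$ such that matrices of order $k$ can be multiplied in $O(k^\omega)$ operations; inversion and Cholesky factorization then have the same cost. Ordinary multiplication gives $\omega=3$, and every $\omega>9/4$ is admissible by OpenAI (2026). The symbol $\tilde O$ hides powers of $\ln(2n/\epsilon)$, where $\epsilon\in(0,1]$ is the accuracy. It hides no dependence on $C(d)$.

Let $F$ be a self-concordant barrier with parameter $\nu\geq 1$ for a compact convex set $S$. Write $\|h\|_w=(h^TF''(w)h)^{1/2}$, with dual norm $\|\cdot\|_w^*$. For a vector $c$ and $t\ge0$, let $w(t)$ minimize $F(w)-tc^Tw$, and put $\lambda_t(w)=\|F'(w)-tc\|_w^*$. We use the following standard facts (Nesterov 2004, §§4.1–4.2).

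- **(B1)** If $\|h\|_w\le1$, then $w+h\in S$. If $\|h\|_w<1$, then $\|c\|^*_{w+h}\ge(1-\|h\|_w)\|c\|_w^*$.
- **(B2)** If $\lambda=\lambda_t(w)<1$, then $\|w(t)-w\|_w\le\lambda/(1-\lambda)$. A Newton step from $w$ gives an interior point $w^+$ with $\lambda_t(w^+)\le\lambda^2/(1-\lambda)^2$.
- **(B3)** We have $\|F'(w)\|_w^*\le\sqrt\nu$ and $F'(w)^T(w'-w)\le\nu$ for $w'\in S$. Hence $\max_Sc^Tw-c^Tw(t)\le\nu/t$.

## 3. Condition measures, earlier bounds, and the main results.

For feasible $d$, the number $\rho(d)$ is the infimum of $\|\Delta d\|$ over perturbations that make $P(d+\Delta d)$ infeasible, and $C(d)=\|d\|/\rho(d)\ge1$. **Throughout, $d$ is feasible and $\rho(d)>0$.** An $\alpha$-estimate is a number $\hat\rho$ with $\rho(d)\le\hat\rho\le\alpha\rho(d)$.

Given a barrier $B^*$ with parameter $\vartheta_*$ for $C_X^*$, a point $u^0$, and a bound $\bar\delta\ge\|d\|$, Theorem 5.1 of Freund and Vera (2003) produces a 2-estimate in

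$$O\Big(m\sqrt{\vartheta_*}\,\ln\big(\vartheta_*+m+1/\eta+\bar\delta/\|d\|+C(d)\big)\Big) \tag{2}$$

Newton steps.

Faster solvers now exist for particular cones. Up to logarithms and arbitrarily small losses in the exponents, a linear program costs $n^\omega$ (Cohen et al. 2021, Jiang et al. 2026). A semidefinite program of order $k$ with $\Theta(k^2)$ constraints costs $k^{9/2}$ (see Song and Zhang 2026); here $n=k(k+1)/2$. For $m=\Theta(n)$, solving $2m$ programs therefore gives the bound $n^{13/4}$ in both cases, even if the Euclidean norm in those programs is handled at no cost.

**The main results.** Call a cone *standard* if it is a product of half-lines, second-order cones and real semidefinite cones, the last with the Frobenius norm. Its rank $\vartheta$ counts $1$ for each half-line, $2$ for each second-order cone, and $k$ for each matrix block of order $k$.

- For every regular cone with a barrier as above, algorithm EST-CEN computes a $(1+\epsilon)$-estimate in
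$$O\Big(\sqrt{\vartheta_*}\,\big[\ln(\vartheta_*+1/\eta+C(d))+m\ln(2/\epsilon)\big]\Big)$$
Newton steps (Theorem 5.1).
- For standard cones, the randomized algorithm EST-SYM uses $O(\sqrt\vartheta\ln(\vartheta+C(d)))$ Newton steps and an expected $\tilde O(\epsilon^{-3/2}\vartheta^{2-\omega/2}n^\omega)$ further operations (Theorem 5.2).
- For the orthant and fixed $\epsilon$, the randomized algorithm EST-LP uses an expected $\tilde O(n^{\omega+1/2}\ln(2C(d)))$ operations in all (Theorem 5.3).
- With a black-box barrier, a 2-estimate requires $\Omega(m)$ evaluations, even when $\vartheta_*$ and $1/\eta$ are bounded and $C(d)=O(\sqrt m)$ (Theorem 5.4).

As $\omega$ approaches $9/4$, our exponent approaches $11/4$ for the orthant and $43/16$ for one semidefinite cone. Both are below $3$. For $m=\Theta(n)$ and polynomially bounded $C(d)$, the whole estimate thus costs less than reading a dense matrix $A$ once for each of the $2m$ programs.

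Several ingredients have precedents. Centers serve as condition estimators in Peña (1997) and as preconditioners in Epelman and Freund (2002), and Nesterov (2008) follows rounding by a gradient method. The square-root estimate behind Lemma 5.2 is of the kind found in Nesterov and Nemirovski (2008) and Dvurechensky and Nesterov (2018). The iteration in §5.2 adapts the methods of Allen-Zhu (2018) and Kovalev et al. (2020), after a random mixing of equations in the spirit of Ailon and Chazelle (2009). Song and Zhang (2026) also alternate sampled and exact products.

The closest work to §5.3 is Jiang et al. (2026). They combine an $L_1$ bound like Lemma 5.3(i) with coordinate sampling to take a long interior-point step in $\tilde O(n^2)$ operations after one inversion. We use the game algorithm of Carmon et al. (2020), and spend less than $n^2$ per program when $\omega<3$ by sharing matrix products. Blin et al. (2026) use such sharing in computational practice.

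## 4. Characterization of $\rho(d)$ via a single convex set.

Put $\psi(y)=\max\{\operatorname{dist}(A^Ty,C_X^*),\,b^Ty\}$. The following known result is restated in §4 of Freund and Vera (2003).

**Theorem 4.1** (Renegar 1995, Freund and Vera 1999). *We have $\rho(d)=\min\{\psi(y):\|y\|_\infty=1\}$. Also, $\rho(d)$ is the radius of the largest $L_1$ ball about the origin in $\{bt-Ax: t\ge0,\ x\in C_X,\ t+\|x\|_2\le1\}$.*

In particular $m\le n+1$, since otherwise some $y\neq0$ has $A^Ty=0$ and $b^Ty=0$.

Normalizing $\psi$ instead of $y$ gives all $2m$ programs the same feasible region:

$$S=\{w=(y,q):\ q\in C_X^*,\ \|A^Ty-q\|_2\le1,\ b^Ty\le1\}. \tag{3}$$

**Proposition 4.1.** *The set $S$ is compact, and $\gamma:=\max_S\|y\|_\infty=1/\rho(d)$. The point $w^0=(0,q^0)$, where $q^0=u^0/(2\|u^0\|_2)$, is interior to $S$, and $\operatorname{sym}(w^0)\ge\eta/(2C(d)+3)$.*

**Proof.** The projection of $S$ onto $y$ is $\{\psi\le1\}$, and $\psi$ is positively homogeneous. Theorem 4.1 gives $\gamma=1/\rho(d)$. On $S$ we therefore have $\|A^Ty\|_2\le C(d)$, $|b^Ty|\le C(d)$ and $\|q\|_2\le C(d)+1$. So $S$ is compact, and $w^0$ satisfies its constraints strictly.

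Let $(y,q)\in S$ and $t=\eta/(2C(d)+3)\le1/3$. Put $(y',q')=(-ty,\ q^0-t(q-q^0))$. Then $\|q'-q^0\|_2\le\eta/2$, so $q'\in C_X^*$. Also $\|A^Ty'-q'\|_2\le t+(1+t)/2\le1$ and $b^Ty'\le tC(d)\le1$. □

## 5. On the complexity of computing a $(1+\epsilon)$-estimate of $\rho(d)$.

Each algorithm begins by computing an approximate analytic center, and only this stage has a bound that depends on $C(d)$. Note that if $(1-\epsilon/2)\gamma\le\hat\gamma\le\gamma$, then $1/\hat\gamma$ is a $(1+\epsilon)$-estimate.

### 5.1. Estimation for an arbitrary cone, via paths from a common center.

The function
$$F(y,q)=B^*(q)-\ln(1-\|A^Ty-q\|_2^2)-\ln(1-b^Ty)$$
is a barrier for $S$ with parameter $\nu=\vartheta_*+2$. Each Newton step below is taken for $F(w)-tc^Tw$.

**Algorithm EST-CEN$(A,b,u^0,\epsilon)$.**

- **Step 1.** Set $c=F'(w^0)$, $t=1$, $w=w^0$. While $t>0$, replace $t$ by $\max\{0,\,t-1/(8\|c\|_w^*)\}$ (by $0$ if $c=0$) and take one Newton step. Call the final point $\bar w$.
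- **Step 2.** For each of the $2m$ objectives $c^Tw=\pm y_i$, start from $(t,w)=(0,\bar w)$. Repeat $\lceil17\sqrt\nu\rceil+\lceil10\sqrt\nu\ln(4/\epsilon)\rceil$ times: replace $t$ by $t+1/(8\|c\|_w^*)$ and take one Newton step.
- **Step 3.** Let $\hat\gamma$ be the largest final objective value, and return $\hat\rho=1/\hat\gamma$.

**Theorem 5.1.** *Let $B^*$ be a self-concordant barrier for $C_X^*$ with parameter $\vartheta_*$, and let $u^0$ have relative depth $\eta$. Then:*

(i) *EST-CEN returns a $(1+\epsilon)$-estimate of $\rho(d)$.*

(ii) *It takes $O\big(\sqrt{\vartheta_*}\,[\ln(\vartheta_*+1/\eta+C(d))+m\ln(2/\epsilon)]\big)$ Newton steps.*

For $\epsilon=1$, the product of $m$ and the logarithm in (2) has become a sum, and $\bar\delta$ is no longer needed. We prove the theorem through two lemmas. Write $(t_k,w_k)$ for the iterates along any one path.

**Lemma 5.1.** *In Steps 1 and 2, $\lambda_{t_k}(w_k)\le1/9$, and $\lambda_t(w_k)\le1/4$ for $t$ between $t_k$ and $t_{k+1}$. Moreover,*
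$$t_k\|c\|_{w_k}^*\le\tfrac98\sqrt\nu. \tag{4}$$
*Step 1 takes $O(\sqrt\nu\ln(\nu+1/\operatorname{sym}(w^0)))$ Newton steps. These assertions hold for any barrier with parameter $\nu$ on a compact convex set.*

**Proof.** Initially $\lambda_1(w^0)=0$. A change of $t$ raises the decrement by at most $1/8$, and $1/9+1/8<1/4$. By (B2), the Newton step restores the bound $1/9$. Then (B3) gives $t_k\|c\|^*_{w_k}\le\sqrt\nu+1/9$, which implies (4).

In Step 1, (4) gives $t_{k+1}\le(1-1/(9\sqrt\nu))t_k$. Applying (B3) to a point of $S$ and to its scaled reflection gives $|c^T(w-w^0)|\le\nu/\operatorname{sym}(w^0)$ on $S$. By (B1), $\|c\|_w^*\le\nu/\operatorname{sym}(w^0)$ at every interior point. Hence $t_{k+1}=0$ as soon as $t_k\le\operatorname{sym}(w^0)/(8\nu)$. □

**Lemma 5.2.** *In Step 2, $t_k\ge k^2/(288\gamma)$.*

**Proof.** Differentiating $F'(w(t))=tc$ gives $\frac{d}{dt}c^Tw(t)=(\|c\|^*_{w(t)})^2$. Put $\Delta_j=t_{j+1}-t_j$. For $t\in[t_j,t_{j+1}]$, Lemma 5.1 and (B2) give $\|w(t)-w_j\|_{w_j}\le1/3$. By (B1),
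$$\|c\|^*_{w(t)}\ge\tfrac23\|c\|^*_{w_j}=1/(12\Delta_j).$$
So $c^Tw(t)$ increases by at least $1/(144\Delta_j)$ on this interval. Its total increase is at most $2\gamma$. By the Cauchy–Schwarz inequality,
$$k^2\le\Big(\sum_{j<k}\Delta_j\Big)\Big(\sum_{j<k}1/\Delta_j\Big)\le288\gamma\,t_k.\qquad\square$$

**Proof of Theorem 5.1.** After $\lceil17\sqrt\nu\rceil$ iterations of Step 2 we have $t\ge\nu/\gamma$. By (4), each further iteration multiplies $t$ by at least $1+1/(9\sqrt\nu)\ge\exp(1/(10\sqrt\nu))$. Thus the final $t_k$ is at least $4\nu/(\epsilon\gamma)$. By (B2), (B3) and (4),
$$\max_Sc^Tw-c^Tw_k\le\nu/t_k+\|c\|_{w_k}^*/8\le2\nu/t_k\le\epsilon\gamma/2 .$$
This proves (i). Part (ii) follows from Lemma 5.1 and Proposition 4.1. □

### 5.2. Estimation for standard cones, via a joint first-order method.

We first describe the geometry seen from the center. Let $K$ be a standard cone in a space $V$ of dimension $N$, with blocks of dimensions $N_j$ and ranks $r_j$. We use the usual spectral calculus (Faraut and Korányi 1994). In particular, a second-order block $(s_0,\bar s)$ has eigenvalues $s_0\pm\|\bar s\|_2$. Let $\mathbf 1$ be the element whose eigenvalues all equal one.

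Given positive integer weights $\mu_j$, put $\nu=\sum_j\mu_jr_j$. For $s\in V$, let $\|s\|_p$ be the $L_p$ norm of the vector in $\mathbb R^\nu$ that lists each eigenvalue of block $j$ exactly $\mu_j$ times. The norm $\|\cdot\|_2$ comes from an inner product $\langle\cdot,\cdot\rangle$, which we use for gradients, projections and Gaussian vectors in $V$. The dual of $\|\cdot\|_p$ is $\|\cdot\|_{p'}$, where $1/p+1/p'=1$. On $K$ we have $\|s\|_1=\langle\mathbf 1,s\rangle$.

For $2\le p<\infty$,

$$\|a+v\|_p^2\le\|a\|_p^2+\langle\nabla\|a\|_p^2,v\rangle+(p-1)\|v\|_p^2 . \tag{5}$$

For Schatten norms, this is the differential form of the uniform smoothness inequality of Ball et al. (1994). To transfer it to $V$, represent a second-order block by $s_0I+\sum_l\bar s_lE_l$, where the $E_l$ are anticommuting traceless symmetric involutions. This matrix has eigenvalues $s_0\pm\|\bar s\|_2$ with equal multiplicities. After taking direct sums with suitable repetitions, $\|\cdot\|_p$ is a constant multiple of a Schatten norm.

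Now consider a compact, strictly feasible set $S=\{w:\mathcal A(w)\in K\}$, where $\mathcal A$ is affine and $y$ is part of $w$. The barrier
$$F(w)=-\sum_j\mu_j\ln\det\mathcal A(w)_j \tag{6}$$
has parameter $\nu$. Suppose that $\lambda:=\lambda_0(\bar w)\le1/9$.

Apply a blockwise scaling automorphism of $K$ that sends $\mathcal A(\bar w)$ to $\mathbf 1$. On a matrix block, this is congruence by an inverse Cholesky factor. The scaling changes (6) by a constant and identifies $S$ with $(\mathbf 1+\mathcal L)\cap K$ for a subspace $\mathcal L$. At $\mathbf 1$, the barrier on $K$ has gradient $-\mathbf 1$ and the identity as Hessian. Hence

$$|\langle\mathbf 1,h\rangle|\le\lambda\|h\|_2\qquad(h\in\mathcal L). \tag{7}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. Extend each of the $2m$ objectives $\pm y_i$ to $V$ as
$$\ell(s)=\ell(\mathbf 1)+\langle c_\ell,s-\mathbf 1\rangle,\qquad c_\ell\in\mathcal L .$$
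As before $\gamma=\max_\ell\max_S\ell$. Put $\gamma_0=\max_\ell(|\ell(\mathbf 1)|+\|c_\ell\|_2)$.

**Lemma 5.3.** (i) *Every $s\in S$ satisfies $\|s\|_1\le5\nu/4$, $\|s-\mathbf 1\|_2\le3\nu$ and $|\|s\|_1-\nu|\le3\lambda\nu$.*

(ii) *$\gamma_0\le\gamma\le3\nu\gamma_0$.*

(iii) *If $s\in K$ and $\delta\ge\|\Pi(s-\mathbf 1)\|_\infty$, then*
$$R(s):=\mathbf 1+\frac{(I-\Pi)(s-\mathbf 1)}{1+\delta}\in S\qquad\text{and}\qquad\ell(R(s))\ge\ell(s)-2\delta\gamma .$$

**Proof.** By (7), $|\|s\|_1-\nu|\le\lambda\|s-\mathbf 1\|_2\le\lambda(\|s\|_1+\nu)$, which gives (i). The upper bound in (ii) follows. The lower bound holds because $\mathbf 1\pm c_\ell/\|c_\ell\|_2\in S$.

For (iii), we have $R(s)\in\mathbf 1+\mathcal L$ and $(1+\delta)R(s)=s+(\delta\mathbf 1-\Pi(s-\mathbf 1))\in K$. Finally, $\ell(s)=\ell(R(s))+\delta(\ell(R(s))-\ell(\mathbf 1))$. □

For the rest of this subsection, $C_X$ is standard of rank $\vartheta$, so that $C_X^*=C_X$. The set (3) has the above form with
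$$\mathcal A(y,q)=\big(q,\ (1,A^Ty-q),\ 1-b^Ty\big),$$
where $K$ is the product of $C_X$, a second-order cone and a half-line. This cone has dimension $N=2n+2$ and rank $r=\vartheta+3$. We choose
$$\mu_j=\lceil rN_j/(Nr_j)\rceil,\qquad\text{so that}\qquad 4\le r\le\nu\le2r\le2N .$$
In $R(s)$ we take $\delta=\|\Pi(s-\mathbf 1)\|_2$.

These weights let us describe $\mathcal L$ by equations whose coefficient vectors have small eigenvalues. Put $M=64N$ and $U=c_0(N/\nu+\ln N)^{1/2}$, where $c_0$ is a sufficiently large absolute constant. We need $u_1,\dots,u_M\in\mathcal L^\perp$ such that

$$\tfrac14\|\Pi s\|_2^2\le\frac1M\sum_l\langle u_l,s\rangle^2\le\tfrac94\|\Pi s\|_2^2\quad(s\in V),\qquad\max_l\|u_l\|_\infty\le U. \tag{8}$$

The remaining parameters are
$$\zeta=\frac{\epsilon}{64},\qquad\Lambda=\frac5\zeta,\qquad\theta=\frac1\nu\sqrt{\frac{\zeta}{\ln\nu}},\qquad\pi=\frac1{\sqrt\nu},$$
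$$T=\Big\lceil\frac{24}{\theta\zeta}\Big\rceil,\qquad p_0=2+\ln\nu,\qquad J=\Big\lceil\frac{15p_0U^2}{\pi}\Big\rceil .$$
Let $p$ be the least power of two with $p\ge1+240N\nu T/\theta$. This large exponent keeps the iterates in $K$ without any eigenvalue computation.

**Algorithm EST-SYM$(A,b,\epsilon)$.**

- **Step 1.** Run Step 1 of EST-CEN with the barrier (6), taking for $u^0$ the identity element of $C_X$. Continue Newton's method until $\lambda\le1/(3\sqrt p)$, and scale as above.
- **Step 2.** Obtain $u_1,\dots,u_M$ by applying $\Pi$ to independent standard Gaussian vectors. Redraw them until (8) holds.
- **Step 3.** Make one run for each objective $\ell$ and each $\Gamma=2^k\gamma_0$ with $2\le2^k\le12\nu$. In this run,
$$\Psi(s)=\frac1{\zeta M}\sum_l\langle u_l,s-\mathbf 1\rangle^2-\frac{\ell(s)}\Gamma .$$
Start from $s_0=\tilde s_0=z_0=\mathbf 1$ and $a_0=(p-1)\nu^{1-2/p}\mathbf 1$. For $t=0,\dots,T-1$, draw a list $I_t$ of $J$ independent uniform indices in $\{1,\dots,M\}$, and set
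$$\begin{aligned}
v_t&=\theta z_t+\pi\tilde s_t+(1-\theta-\pi)s_t,\\
g_t&=\nabla\Psi(\tilde s_t)+\frac2{\zeta J}\sum_{l\in I_t}\langle u_l,v_t-\tilde s_t\rangle u_l,\\
a_{t+1}&=a_t-g_t/(2\Lambda\theta),\\
z_{t+1}&=\|a_{t+1}\|_p^{2-p}\,a_{t+1}^{\,p-1}/(p-1),\\
s_{t+1}&=\theta z_{t+1}+\pi\tilde s_t+(1-\theta-\pi)s_t .
\end{aligned}$$
By an independent coin toss, set $\tilde s_{t+1}=s_t$ with probability $\pi$, and $\tilde s_{t+1}=\tilde s_t$ otherwise. All runs use the same lists and coins. At the end, record $\ell(R(\hat s))$, where $\hat s=T^{-1}\sum_{t<T}s_t$.
- **Step 4.** Let $\hat\gamma$ be the largest of $\gamma_0$ and the recorded values, and return $\hat\rho=1/\hat\gamma$.

**Theorem 5.2.** *Let $C_X$ be a standard cone of rank $\vartheta$. Then:*

(i) *The output of EST-SYM always satisfies $\hat\rho\ge\rho(d)$. It is a $(1+\epsilon)$-estimate with probability at least $3/4$.*

(ii) *The algorithm uses $O(\sqrt\vartheta\ln(\vartheta+C(d)))$ Newton steps, each of cost $O(n^\omega)$, and an expected $\tilde O(\epsilon^{-3/2}\vartheta^{2-\omega/2}n^\omega)$ further operations.*

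For $\omega=3$ and $\epsilon=1$, the total is $\tilde O(\sqrt\vartheta\,n^3\ln(2C(d)))$. Up to logarithms, this is the cost of just one of the $2m$ runs in (2) with dense Newton steps. Taking the least of $k$ independent outputs reduces the failure probability to $4^{-k}$.

The proof rests on three lemmas, which we prove afterwards.

**Lemma 5.4.** *Each draw in Step 2 satisfies (8) with probability at least $1/2$.*

**Lemma 5.5.** *In every run, the points $z_t,s_t,\tilde s_t,v_t$ lie in $K$.*

**Lemma 5.6.** *In a run with $\max_S\ell=\gamma$ and $2\gamma\le\Gamma\le4\gamma$, we have $\mathbb E[\gamma-\ell(R(\hat s))]\le8\zeta\gamma$.*

**Proof of Theorem 5.2, part (i).** Lemmas 5.3 and 5.5 give $\hat\gamma\le\gamma$. By Lemma 5.3(ii), some run satisfies the hypotheses of Lemma 5.6. Its error is nonnegative and has mean at most $\epsilon\gamma/8$. By Markov's inequality, the error exceeds $\epsilon\gamma/2$ with probability at most $1/4$. □

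**Proof of Theorem 5.2, part (ii).** Our $u^0$ has $\eta\ge(2\vartheta)^{-1/2}$, so Lemma 5.1 and Proposition 4.1 give the number of Newton steps. Each Hessian can be formed and inverted in $O(N^\omega)$ operations. By (B2), the refinement of $\lambda$ takes $O(\ln\ln p)$ more steps, which we charge to the further operations.

A blockwise product or Cholesky factorization in $V$ costs $O(N+\sum_jr_j^\omega)=O(N^{\omega/2})$. Forming the scaling, $\Pi$, the $c_\ell$ and the $u_l$ costs $O(N^\omega)$. So does testing (8) by Cholesky factorizations. By Lemma 5.4, the expected number of draws is at most two.

Fix one of the $O(\ln\nu)$ values of $\Gamma$, and carry out its $2m=O(N)$ runs together. An iteration has three costs.

1. The sampled sums require a product of a $J\times N$ matrix with an $N\times2m$ matrix, and a product of an $N\times J$ matrix with a $J\times2m$ matrix. Put $J_0=\lceil N/\sqrt\nu\rceil$, so that $J=\tilde O(J_0)$. Splitting into blocks of order $J_0$ gives the cost $\tilde O(N^2J_0^{\omega-2})=\tilde O(\nu^{1-\omega/2}N^\omega)$.
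2. Each $z_{t+1}$ requires $O(\ln p)$ blockwise products and square roots. For all runs this costs $\tilde O(N^{1+\omega/2})$, which is within the first bound because $\nu\le2N$.
3. With probability $\pi$, the gradients $\nabla\Psi(\tilde s_t)$ are recomputed, at joint cost $O(N^\omega)$. The expected cost is within the first bound because $\omega\le3$.

Since $T=\tilde O(\nu\epsilon^{-3/2})$, and the final evaluations of $R$ cost $O(N^\omega)$, the result follows. □

**Proof of Lemma 5.4.** Let $N'=\dim\mathcal L^\perp\le N$. The singular values of an $M\times N'$ standard Gaussian matrix lie within $\sqrt{N'}+t$ of $\sqrt M$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). With $t=3\sqrt N$, they lie in $[4\sqrt N,12\sqrt N]$. Thus the first condition in (8) fails with probability less than $1/4$.

Let $g$ be standard Gaussian in $V$, and let $\phi_j(s)$ be the largest absolute eigenvalue of block $j$. Then
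$$\mathbb E\phi_j(g)=O\big(\sqrt{N_j/(r_j\mu_j)}\big)=O\big(\sqrt{N/\nu}\big).$$
For blocks of rank at most two, this follows from the Euclidean norm of the block. For matrix blocks, it is the usual $O(\sqrt k)$ bound on the norm of a Gaussian symmetric matrix of order $k$.

Since $\Pi g=\mathbb E[g\mid\Pi g]$, Jensen's inequality gives $\mathbb E\phi_j(\Pi g)\le\mathbb E\phi_j(g)$. The function $\phi_j\circ\Pi$ is 1-Lipschitz, so it exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Take $t^2=2\ln(4MN)$ and sum over the at most $MN$ pairs $(l,j)$. □

**Proof of Lemma 5.5.** We show by induction that all these points lie in the convex set $Z=\{s\in K:\|s\|_{p'}\le2\nu\}$. This set contains $\mathbf 1$, and it suffices to treat $z_{t+1}$.

By (8), $\|u_l\|_2^2\le144N$. Two points of $Z$ are at distance at most $4\nu$ in $\|\cdot\|_2$, and $\|c_\ell\|_2\le\Gamma$. Hence, for $k\le t$,
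$$\|g_k\|_\infty\le\|g_k\|_2\le(2/\zeta)(144N)(8\nu)+1<2400N\nu/\zeta .$$
It follows that $\|a_{t+1}-a_0\|_\infty<240N\nu T/\theta\le p-1\le\|a_0\|_\infty$. The eigenvalues of $a_{t+1}$ therefore lie in $(0,2\|a_0\|_\infty)$. So $z_{t+1}\in K$, and
$$\|z_{t+1}\|_{p'}=\frac{\|a_{t+1}\|_p}{p-1}\le\frac{2\|a_0\|_p}{p-1}\le2\nu.\qquad\square$$

**Proof of Lemma 5.6.** Fix vectors $u_l$ satisfying (8). Let $s^*\in S$ satisfy $\ell(s^*)=\gamma$, and put $\Delta(s)=\Psi(s)-\Psi(s^*)$. The quadratic part of $\Psi$ vanishes on $S$, so $\Delta(\mathbf 1)\le1$. At any $s\in K$ it is at least $\delta^2/(4\zeta)\ge\delta-\zeta$, where $\delta=\|\Pi(s-\mathbf 1)\|_2$. Lemma 5.3(iii) and $\Gamma\ge2\gamma$ now give

$$\Delta(s)\ge\frac{\gamma-\ell(R(s))}\Gamma-\zeta\ge-\zeta\qquad(s\in K). \tag{9}$$

*The initial distance.* Let $h(z)=\frac{p-1}2\|z\|_{p'}^2$ and $D(u,z)=h(u)-h(z)-\langle\nabla h(z),u-z\rangle$. The conjugate of $h$ is $\|a\|_p^2/(2(p-1))$, so $a_t=\nabla h(z_t)$. By (5) and conjugate duality, $D(u,z)\ge\frac12\|u-z\|_{p'}^2$.

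Put $\kappa=\nu^{1-1/p}$ and $\beta=\|s^*\|_1/\nu$. Lemma 5.3(i) gives $\beta\le5/4$ and $|\beta-1|\le p^{-1/2}$. Using $\|s^*\|_{p'}\le\beta\nu$ and $\nu^2-\kappa^2\le2\nu^2\ln\nu/p$, we get

$$D(s^*,\mathbf 1)\le\tfrac p2\big[\beta^2(\nu^2-\kappa^2)+\kappa^2(\beta-1)^2\big]\le\nu^2\big(\tfrac{25}{16}\ln\nu+\tfrac12\big)\le2\nu^2\ln\nu . \tag{10}$$

*The sampling error.* Condition on the past. Drop the index $t$, and mark the next iterates by $+$. Let $\Psi_v$ be the linearization of $\Psi$ at $v$, and put
$$\xi=g-\nabla\Psi(v),\qquad W=\Psi(\tilde s)-\Psi_v(\tilde s)=\frac1{\zeta M}\sum_l\langle u_l,v-\tilde s\rangle^2 .$$
The vector $\xi$ is the average of $J$ independent centered copies of $(2/\zeta)\langle u_l,v-\tilde s\rangle u_l$. Since $\|u_l\|_{p_0}\le\nu^{1/p_0}U\le3U$, an uncentered copy has mean squared $p_0$-norm at most $36U^2W/\zeta$. Centering costs a factor of at most four.

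Apply (5) with exponent $p_0$ to successive partial sums. The linear terms have mean zero. As $p\ge p_0$, we obtain

$$\frac{\mathbb E\|\xi\|_p^2}{2\Lambda}\le\frac{\zeta}{10}\cdot\frac{144p_0U^2W}{\zeta J}\le\pi W. \tag{11}$$

*One iteration.* We have $s^+-v=\theta(z^+-z)$. By (8) and $\|\cdot\|_2\le\|\cdot\|_{p'}$,
$$\Psi(s^+)\le\Psi(v)+\theta\langle g-\xi,z^+-z\rangle+\tfrac12\Lambda\theta^2\|z^+-z\|_{p'}^2 .$$
The update of $a$ gives the identity
$$\langle g,z^+-s^*\rangle=2\Lambda\theta\,[D(s^*,z)-D(s^*,z^+)-D(z^+,z)].$$
Also $-\theta\langle\xi,z^+-z\rangle\le\|\xi\|_p^2/(2\Lambda)+\frac12\Lambda\theta^2\|z^+-z\|_{p'}^2$. Combining these relations with the lower bound on $D(z^+,z)$ gives
$$\Psi(s^+)\le\Psi(v)+\theta\langle g,s^*-z\rangle+2\Lambda\theta^2[D(s^*,z)-D(s^*,z^+)]+\frac{\|\xi\|_p^2}{2\Lambda}.$$
The first two terms on the right have expectation
$$\Psi_v\big(\theta s^*+\pi\tilde s+(1-\theta-\pi)s\big)\le\theta\Psi(s^*)+\pi(\Psi(\tilde s)-W)+(1-\theta-\pi)\Psi(s).$$
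By (11), the term $-\pi W$ absorbs the sampling error. Moreover, $\mathbb E\Delta(\tilde s^+)=\pi\Delta(s)+(1-\pi)\Delta(\tilde s)$. Hence the quantity
$$\Phi_t=\Delta(s_t)+\Delta(\tilde s_t)+2\Lambda\theta^2D(s^*,z_t)$$
satisfies $\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\theta\,\mathbb E\Delta(s_t)$.

*Summation.* By (10), $\Phi_0\le22$. By (9) and Lemma 5.5, $\Phi_T\ge-2$. Convexity gives $\mathbb E\Delta(\hat s)\le24/(\theta T)\le\zeta$. Then (9) yields $\mathbb E[\gamma-\ell(R(\hat s))]\le2\zeta\Gamma\le8\zeta\gamma$. □

### 5.3. Estimation for the orthant, via matrix games.

Let $C_X=\mathbb R^n_+$, fix $\epsilon$, and now put $\zeta=\epsilon/10$. We use the following guarantee for the variance-reduced coordinate method of Carmon et al. (2020, §§1.2.2 and 4.2).

**(G)** Let $H$ have $O(N)$ rows and columns, each of Euclidean norm at most $L$. Let $0<\epsilon'\le\sigma\le L$. The method finds mixed strategies for the game $H$ with expected duality gap at most $\epsilon'$, in $\tilde O(\sigma/\epsilon')$ epochs. An epoch uses $O(1)$ products of $H$ or $H^T$ with a vector, and $\tilde O(N+L^2/\sigma^2)$ other operations. These other operations access $H$ only by reading an entry, reading the norm of a row or column, or sampling from a row or column in proportion to the squared entries.

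We first replace (3) by a polytope. Let $\mathcal G$ consist of $0$ and the numbers $1,(1+\zeta)^{-1},(1+\zeta)^{-2},\dots$, ending with the first that is at most $\sqrt{\zeta/n}$. Define
$$S'=\Big\{(y,\tau):\ b^Ty\le1,\ \ \sum_j\tau_j\le1,\ \ \tau_j\ge-2a(A^Ty)_j-a^2\ \ (j\le n,\ a\in\mathcal G)\Big\}.$$
This set has $N=O(n\ln(2n))$ inequalities. We apply the scaling of §5.2 and Lemma 5.3 to $S'$, with $K=\mathbb R^N_+$ and unit weights. In this subsection $\gamma$ and $\gamma_0$ refer to $S'$, and $R(s)$ uses $\delta=\|\Pi(s-\mathbf 1)\|_\infty$.

**Algorithm EST-LP$(A,b,\epsilon)$.**

- **Step 1.** Run Step 1 of EST-CEN with the logarithmic barrier of $S'$, starting from $y=0$, $\tau_j=1/(2n)$. Scale at the resulting point.
- **Step 2.** For each objective $\ell$ and each $\Gamma=(1+\zeta)^k\gamma_0\le3N\gamma_0$, $k\ge0$, consider
$$\min\Big\{\phi(s):\ s\ge0,\ \sum_js_j\le2N\Big\},\qquad\phi(s)=\max\big\{\|\Pi(s-\mathbf 1)\|_\infty,\ 1-\ell(s)/\Gamma\big\}. \tag{12}$$
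Solve these problems together as matrix games, using (G) with $\epsilon'=\zeta/4$ and $\sigma=N^{(3-\omega)/2}$. For each output $\hat s$, record $\ell(R(\hat s))$.
- **Step 3.** Let $\hat\gamma$ be the largest of $\gamma_0$ and the recorded values, and return $\hat\rho=(1+2\zeta)/\hat\gamma$.

**Theorem 5.3.** *Let $C_X=\mathbb R_+^n$, and let $\epsilon\in(0,1]$ be fixed. Then:*

(i) *The output of EST-LP always satisfies $\hat\rho\ge\rho(d)$. It is a $(1+\epsilon)$-estimate with probability at least $3/4$.*

(ii) *The algorithm uses $\tilde O(\sqrt n\ln(2C(d)))$ Newton steps, each of cost $\tilde O(n^\omega)$, and an expected $\tilde O(n^{(3+\omega)/2})$ further operations.*

Since $(3+\omega)/2\le\omega+1/2$, the bound for the single centering dominates for every $\omega$.

**Proposition 5.1.** *The set $S'$ is compact, and $1/\rho(d)\le\gamma\le(1+2\zeta)/\rho(d)$. The starting point is strictly feasible and has symmetry at least $1/(4n(1+C(d)))$.*

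**Proof.** Put $v=-A^Ty$, so that $\operatorname{dist}(A^Ty,\mathbb R^n_+)=\|v_+\|_2$. If $\psi(y)\le1$, then $\tau_j=(v_j)_+^2$ gives a point of $S'$.

Conversely, on $S'$ we have $0\le\tau_j\le1$, and the constraint with $a=1$ gives $v_j\le1$. If $v_j\ge\sqrt{\zeta/n}$, choose $a\in\mathcal G$ with $a\le v_j\le(1+\zeta)a$. Then $\tau_j\ge a^2\ge v_j^2/(1+\zeta)^2$. Hence
$$\|v_+\|_2^2\le(1+\zeta)^2+\zeta\le(1+2\zeta)^2,$$
and $\psi(y)\le1+2\zeta$. Theorem 4.1 gives compactness and the bounds on $\gamma$.

In particular, $\|v\|_2\le2C(d)$ and $|b^Ty|\le2C(d)$ on $S'$. Reflect a point of $S'$ through the starting point with factor $t=1/(4n(1+C(d)))$. The new point has $\tau_j'\ge1/(4n)$, $\sum_j\tau_j'\le(1+t)/2$, $(v_j')^2\le1/(4n^2)$ and $b^Ty'\le1$. It therefore lies in $S'$. Strict feasibility is immediate. □

**Proof of Theorem 5.3.** The inequality $\hat\rho\ge\rho(d)$ follows from $\hat\gamma\le\gamma$ and Proposition 5.1.

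By Lemma 5.3(ii), some problem (12) has $\max_{S'}\ell=\gamma$ and $\gamma/(1+\zeta)\le\Gamma\le\gamma$. Its optimal value is zero, by Lemma 5.3(i). Thus $\phi(\hat s)\le\zeta$ with probability at least $3/4$. In that event, Lemma 5.3(iii) gives
$$\hat\gamma\ge(1-\zeta)\Gamma-2\zeta\gamma\ge(1-4\zeta)\gamma .$$
Since $(1+2\zeta)/(1-4\zeta)\le1+\epsilon$, part (i) follows.

For (ii), Lemma 5.1 and Proposition 5.1 bound the number of Newton steps, and the scaling costs $O(N^\omega)$. The function $\phi$ is the maximum of $2N+1$ affine functions. Their linear parts are the rows of $\Pi$, the rows of $-\Pi$, and $-c_\ell/\Gamma$. All have norm at most one. By (7) and $\Gamma\ge\gamma_0$, their constant terms have absolute value at most two.

Write $s=2N(x_1,\dots,x_N)$, where $x$ lies in the unit simplex of $\mathbb R^{N+1}$, and absorb each constant term into its row. Then (12) is a matrix game. Its rows have norm at most $2N+2\sqrt{N+1}$, and its columns have norm at most $2\sqrt3N+2\sqrt{2N+1}$. Thus $L=O(N)$.

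There are $\tilde O(N)$ games, and they differ only in their last row. Sampling tables for the common rows are built once, in $O(N^2)$ operations. Each last row needs $O(N)$ more operations, and one extra coin toss incorporates it when sampling from a column.

In each epoch, the products for all games are computed together at cost $\tilde O(N^\omega)$. The other operations cost $\tilde O(N(N+N^2/\sigma^2))=\tilde O(N^\omega)$. There are $\tilde O(\sigma)$ epochs, for a total of $\tilde O(N^{(3+\omega)/2})$. □

### 5.4. A lower bound for black-box barriers.

Suppose now that an algorithm knows $d$, $u^0$ and $\vartheta_*$, but learns about the cone only from an oracle. Given $q$, the oracle either reports that $q\notin\operatorname{int}C_X^*$, or returns $B^*(q)$ with its gradient and Hessian. A Newton step of EST-CEN uses one call.

**Theorem 5.4.** *Let $\alpha\ge1$ and $n=m+1$. There are $m+1$ instances with the same $d$, $u^0$ and $\vartheta_*=O(\alpha^2)$, all with $\eta\ge1/\sqrt2$ and $C(d)\le3\alpha\sqrt m$, such that the following holds. Any randomized algorithm that returns an $\alpha$-estimate with probability at least $2/3$ on each instance makes, on one of them, at least $m/(48\alpha^2)$ calls in expectation.*

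For $\alpha=2$, EST-CEN makes $O(m)$ calls on these instances, which is optimal. The bound (2) gives $O(m\ln m)$.

The instances come from cutting one cap off a Euclidean ball. The next lemma supplies a barrier that is unchanged away from the cap. Put $\beta=1/(2\alpha)$, $\kappa=32/\beta^2$ and $f_0(x)=-\kappa\ln(1-\|x\|_2^2)$.

**Lemma 5.7.** *For $1\le i\le m$, the set $\{x\in\mathbb R^m:\|x\|_2\le1,\ x_i\le\beta\}$ has a self-concordant barrier $f_i$ with parameter $\kappa+8$ that equals $f_0$ wherever $x_i\le\beta/2$.*

**Proof.** For $s<1$, let $\varphi(s)=(2s-1)_+/(1-s)$. Define $\chi$ by $\chi''=\varphi^2$ and $\chi=0$ on $(-\infty,1/2]$. Then $\chi$ is convex and $C^3$, and it tends to infinity at $1$. For $s>1/2$ we have $\varphi'=(\varphi+2)^2$. Consequently,
$$0\le\chi'\le\varphi,\qquad0\le8\chi'''=16\varphi(\varphi+2)^2\le2(8\chi''+32)^{3/2}.$$

Set $f_i(x)=f_0(x)+8\chi(x_i/\beta)$. For a direction $h$, let $H_0$ and $H_1$ be the second derivatives of the two summands. Then $H_0\ge2\kappa\|h\|_2^2$, so $32h_i^2/\beta^2\le H_0/2$. The function $f_0/\kappa$ is a barrier with parameter one, and $\kappa\ge8$. Therefore
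$$|D^3f_i[h,h,h]|\le2(H_0/2)^{3/2}+2(H_1+H_0/2)^{3/2}\le2(H_0+H_1)^{3/2},$$
$$|Df_i[h]|\le\sqrt{\kappa H_0}+\sqrt{8H_1}\le\sqrt{(\kappa+8)(H_0+H_1)}.\qquad\square$$

**Proof of Theorem 5.4.** Let $A(t,x)=x$, $b=0$ and $u^0=(1,0)$. Take the cones
$$C_0=\{(t,x):\|x\|_2\le t\},\qquad C_i=C_0\cap\{x_i\le\beta t\}\quad(1\le i\le m).$$
By the second formula of Theorem 4.1, the distances to ill-posedness are $\rho_0=1/\sqrt2$ and $\rho_i=\beta/\sqrt{1+\beta^2}$. Since $\alpha\rho_i<1/2<\rho_0$, no answer is correct for both instance $0$ and instance $i$. The bounds on $C(d)$ and $\eta$ follow from $\|d\|=\sqrt m$ and $C_i^*\supset C_0^*$.

By Nesterov and Nemirovskii (1994, Proposition 5.1.4), for $0\le i\le m$ the function
$$G_i(t,x)=400\big(f_i(x/t)-2(\kappa+8)\ln t\big)$$
is a logarithmically homogeneous self-concordant barrier for $C_i$ with parameter $\vartheta_*=800(\kappa+8)$. By their Theorem 2.4.4, $B_i^*(q)=\sup_z\{-q^Tz-G_i(z)\}$ is a barrier for $C_i^*$ with the same parameter.

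Associate with each query $q$ a nonzero point $z(q)=(t,x)\in C_0$. If $q\in\operatorname{int}C_0^*$, take the maximizer in the definition of $B_0^*(q)$. Otherwise take any such point with $q^Tz(q)\le0$. Say that $q$ *touches* $i$ if $x_i\ge\beta t/2$. Because $\|x\|_2\le t$, a query touches at most $4/\beta^2=16\alpha^2$ indices.

A query that does not touch $i$ receives the same answer in instances $0$ and $i$. In the first case, $G_i=G_0$ near $z(q)$ and the maximizer depends continuously on $q$, so $B_i^*=B_0^*$ near $q$. In the second case, $z(q)\in C_i$ shows that $q\notin\operatorname{int}C_i^*$.

Run the algorithm on instances $0$ and $i$ with the same random choices. The runs agree until a query touches $i$. The event $\hat\rho\ge\rho_0$ has probability at least $2/3$ in the first run and at most $1/3$ in the second. So the run on instance $0$ touches each $i$ with probability at least $1/3$. Summing over $i$ shows that its expected number of calls is at least $m/(48\alpha^2)$. □

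## 6. Extensions, limitations, and practical considerations.

**6.1. Other norms.** Let the variables carry any norm whose dual unit ball has a given barrier with parameter $\vartheta'$. Let the unit ball for the right-hand sides be the convex hull of $\pm y^1,\dots,\pm y^l$. The first formula of Theorem 4.1 holds with the corresponding dual norms, and the proof of Proposition 4.1 is unchanged when $\eta$ is measured in the dual norm. Running EST-CEN with the objectives $\pm(y^k)^Ty$ gives a $(1+\epsilon)$-estimate in
$$O\Big(\sqrt{\vartheta_*+\vartheta'}\,\big[\ln(\vartheta_*+\vartheta'+1/\eta+C(d))+l\ln(2/\epsilon)\big]\Big)$$
Newton steps. The dependence on $l$ is linear, compared with $l^{3/2}\ln l$ in §6.2 of Freund and Vera (2003).

**6.2. What remains open.** Theorem 5.4 settles the order in $m$ for bounded $\vartheta_*$. It does not show that the product $m\sqrt{\vartheta_*}$ is necessary. We have not treated cones given by separation oracles, or the estimation of $\|d\|$, which is needed to pass from $\rho(d)$ to $C(d)$.

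**6.3. Practical considerations.** Theorems 5.2 and 5.3 are aimed at dense systems with $m$ comparable to $n$, and at moderate accuracy. They count real operations and make no claim about numerical stability. When $m$ is small or $A$ is sparse, Newton steps can cost much less than $n^\omega$, and EST-CEN may be preferable. It requires only a standard barrier method, and it pays for the conditioning of the data once.
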